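# Lower bounds for accelerated lopsided HSS methods and the role of negative parameters

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how far the lopsided Hermitian/skew-Hermitian splitting (LHSS) iteration can be accelerated by varying its parameter and combining its iterates, as flexible Krylov methods do. We count exact LHSS steps per digit as the tolerance tends to zero. The worst case is taken over systems of all orders whose Hermitian part has spectrum in $[1,\kappa]$, with no bound on the skew-Hermitian part. The set of parameter values may depend on $\kappa$ but not on the system. The stationary iteration needs $O(\kappa)$ steps. We prove that any bounded number of positive values still requires $\kappa^{1-o(1)}$ steps. Negative values, which fail on their own, remove this barrier. With the two values $\pm\sqrt\kappa$ the optimal order is exactly $\kappa^{3/4}$. For every fixed $\eta\in(0,1)$, a set of $O(1/\eta)$ values of both signs gives $O(\kappa^{1/2+\eta})$, and so does a set of $O(\log^2\kappa)$ positive values. No set does better than order $\sqrt\kappa$.

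KEY WORDS: non-Hermitian positive-definite matrix; lopsided splitting; polynomial acceleration; lower bound; negative parameter

## 1. INTRODUCTION

Consider the system of linear equations

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n}\tag{1}$$

where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. We scale it so that the spectrum of $H$ lies in $[1,\kappa]$, and assume $\kappa\geqslant2$. The HSS iteration of Bai *et al.* [1] attains the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every $S$. Li *et al.* [2] introduced the LHSS iteration

$$Hx^{(k+1/2)}=-Sx^{(k)}+b,\qquad(\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+1/2)}+b\tag{2}$$

in which the real parameter $\alpha\neq0$ may have either sign. One step multiplies the error by $M(\alpha)=I-B(\alpha)$, where

$$B(\alpha)=\alpha(\alpha I+S)^{-1}H^{-1}A\tag{3}$$

Greif and He [3] studied the same iteration, for $\alpha>0$, under the name HSS(0). The best bound on its spectral radius in [2, 3] is small when $S$ is small, but tends to $(\kappa-1)/(\kappa+1)$ as $S$ grows. Thus LHSS is guaranteed to gain a digit in $O(\kappa)$ steps, and HSS in $O(\sqrt\kappa)$ steps. Both papers suggest using (2) as a preconditioner for Krylov methods. We ask how much of the gap can be closed in this way.

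*The accelerated LHSS method*: Fix a set $\Gamma=\{\alpha_1,\dots,\alpha_m\}$ of non-zero real numbers and start a list with $x^{(0)}$. At each step, apply (2) with some $\alpha\in\Gamma$ to an affine combination of the listed vectors, and append the result. The output is an affine combination of the listed vectors. The coefficients, and the order in which the parameters are used, may depend on the system in any way.

After $\nu$ steps the error has the form

$$e=p\big(B(\alpha_1),\dots,B(\alpha_m)\big)e^{(0)},\qquad\deg p\leqslant\nu,\quad p(0)=1\tag{4}$$

for a polynomial $p$ in non-commuting variables. Our lower bounds use only (4). They therefore cover GMRES, flexible GMRES [4] and multipreconditioned GMRES [5] with $\nu$ applications of LHSS preconditioners.

For $0<\varepsilon<1$, let $N(\Gamma,\varepsilon)$ be the least $\nu$ such that, for every system (1) of any order and every $x^{(0)}$, some method of this kind reduces the Euclidean norm of the residual by the factor $\varepsilon$ in $\nu$ steps. We prove the following results, in which $0<\eta<1$.

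(i) If $\Gamma$ consists of at most $m$ positive numbers and $\kappa\geqslant\kappa_0(m,\eta)$, then $N\geqslant\kappa^{1-\eta}\ln(1/\varepsilon)$.

(ii) If $\Gamma=\{\alpha,-\alpha\}$ and $1\leqslant\alpha\leqslant\sqrt\kappa$, then $N$ lies between constant multiples of $(\kappa/\sqrt\alpha)\ln(1/\varepsilon)$ and $(\kappa/\sqrt\alpha)\ln(\kappa/\varepsilon)$.

(iii) There is a set of $O(1/\eta)$ numbers of both signs with $N\leqslant C_\eta\kappa^{1/2+\eta}\ln(\kappa/\varepsilon)$. There is also such a set of $O_\eta(\log^2\kappa)$ positive numbers.

The size of $\Gamma$ matters because each value of $|\alpha|$ needs its own factorization. A change of sign is free, since $-\alpha I+S=-(\alpha I+S)^*$.

The closest lower bound we know is that of Zhang and White [6], who showed that GMRES does not improve the worst-case order of ADMM with one fixed parameter. Shugart and Altschuler [7] used step sizes of opposite signs to produce a symmetric operator in gradient descent-ascent, and Section 4.1 uses a related cancellation. Chen and Wei [8] obtained square-root acceleration by treating a gradient explicitly and a skew-symmetric part implicitly. Their methods use the two parts separately and are not built from complete steps (2). We know of no earlier lower bound for Krylov acceleration of LHSS.

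Section 2 reduces the lower bounds to a problem in two complex variables. Section 3 proves (i), Section 4 proves (ii) and (iii), and Section 5 lists what remains open.

## 2. REDUCTION TO TWO COMPLEX VARIABLES

Write $\mu=1/\kappa$, $K=H^{-1}$ and $a_i=1/\alpha_i$. For the scalar system $H=1/k$, $S=1/t$, formula (3) gives $B(\alpha_i)=(k+t)/(t+a_i)$. Accordingly, to a polynomial $p$ in commuting variables we attach

$$f(y,t)=p\Big(\frac y{t+a_1},\dots,\frac y{t+a_m}\Big)$$

The first lemma is the usual minimax argument for normal matrices; compare [9].

**Lemma 2.1**
If $N(\Gamma,\varepsilon)=\nu<\infty$, there is a polynomial $p$ with $\deg p\leqslant\nu$ and $p(0)=1$ such that $|f(k+t,t)|\leqslant\varepsilon$ for all $k\in[\mu,1]$ and $t\in\mathrm i\mathbb R$.

*Proof*
Take finitely many such points $(k_j,t_j)$ with $t_j\ne0$, and a probability vector $(w_j)$. Let $H=\operatorname{diag}(1/k_j)$, $S=\operatorname{diag}(1/t_j)$, and let the initial residual be $(\sqrt{w_j})$. By (4),

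$$\min_p\sum_jw_j|f(k_j+t_j,t_j)|^2\leqslant\varepsilon^2$$

The sum is convex in $p$ and linear in $w$. By the minimax theorem, a single $p$ gives $|f|\leqslant\varepsilon$ at all these points.

Now let the finite sets increase to a dense set. The functions $f$ lie in a finite-dimensional space, on which the maximum over a sufficiently large one of these sets is a norm. Hence the functions obtained have a convergent subsequence, and its limit is the required function. □

**Corollary 2.2**
For every $\Gamma$,

$$N(\Gamma,\varepsilon)\geqslant\ln(1/\varepsilon)\Big/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$$

If all elements of $\Gamma$ are negative, then $N(\Gamma,\varepsilon)=\infty$.

*Proof*
The polynomial $f(k,0)$ has degree at most $\nu$ and equals 1 at $k=0$, so the first claim is Chebyshev's bound. In the second case, $f(1+t,t)$ is bounded and analytic for $\operatorname{Re}t\leqslant0$ and equals 1 at $t=-1$. This contradicts the maximum principle. □

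For $f$ as in Lemma 2.1, set

$$u=\frac1\nu\ln\frac{|f|}\varepsilon,\qquad\gamma=\frac1\nu\ln\frac1\varepsilon$$

The function $u$ is plurisubharmonic away from the lines $t=-a_i$, and

$$u(0,t)=\gamma,\qquad u(k+t,t)\leqslant0\quad(k\in[\mu,1],\ t\in\mathrm i\mathbb R)\tag{5}$$

A lower bound on $N$ is the same as an upper bound on $\gamma$.

Call a real number $\tau$ *regular* if $|\tau-\ln|a_i||\geqslant1$ for all $i$. Every interval of length $2m+1$ contains a regular point. For regular $\tau$, define

$$\Phi(\xi,\tau)=\max\{u(y,t):|y|\leqslant e^\xi,\ |t|=e^\tau\}$$

We use standard facts of potential theory, for which see [10, 11].

**Lemma 2.3**
For regular $\tau,\tau'$ and all real $\xi$,

$$\Phi(\xi,\tau)\leqslant\Phi\big(\xi+m(|\tau-\tau'|+1),\tau'\big)\tag{6}$$

$$\gamma\leqslant\Phi(\xi,\tau)\leqslant3\,(6^me^\xi+e^\tau+\mu)^{1/2}\tag{7}$$

*Proof*
Let $q(t)=\prod_i(t+a_i)$. The coefficient of $y^j$ in $f$ has the form $\pi_j=P_j/q^j$, where $P_j$ is a polynomial of degree at most $mj$. Suppose that compact sets $X,X'$ and a number $L$ satisfy

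$$\max_X|\pi_j|\leqslant L^j\max_{X'}|\pi_j|$$

for every $j$ and every function of this form. Then, for $x>0$,

$$\max_{|y|\leqslant x,\ t\in X}|f|\leqslant\max_{|y|\leqslant Lx,\ t\in X'}|f|\tag{8}$$

Indeed, Cauchy's estimates bound $|f|$ on $\{|y|\leqslant\theta x\}\times X$ by $(1-\theta)^{-1}$ times the right side, for $\theta<1$. Apply this to the powers of $f$, take roots, and let $\theta\to1$.

Let $X$ be the circle $|t|=e^\tau$. On it, regularity gives $|t+a_i|\geqslant\frac{e-1}{e+1}(e^\tau+|a_i|)$. If $X'$ is the circle $|t|=e^{\tau'}$, then

$$\max_X|P_j|\leqslant\max(1,e^{\tau-\tau'})^{mj}\max_{X'}|P_j|,\qquad\frac{e^{\tau'}+|a_i|}{e^\tau+|a_i|}\leqslant\max(1,e^{\tau'-\tau})$$

So we may take $L=e^{m(|\tau-\tau'|+1)}$, which proves (6).

If instead $X'=\mathrm i[-e^\tau,e^\tau]$, Bernstein's inequality gives $\max_X|P_j|\leqslant(1+\sqrt2)^{mj}\max_{X'}|P_j|$, and we may take $L=6^m$. For $t\in X'$, the same inequality on $[\mu,1]$ gives, for complex $k$,

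$$u(k+t,t)\leqslant\operatorname{arcosh}\frac{|k-\mu|+|k-1|}{1-\mu}\leqslant3\sqrt{|k|+\mu}$$

Together with (8), this proves the upper bound in (7). The lower bound follows by taking $y=0$. □

## 3. CONVERGENCE ANALYSIS FOR POSITIVE PARAMETERS

We first recall a result of Kiselman [12].

**Lemma 3.1**
If $\phi(k,z)$ is plurisubharmonic on $\mathbb C^2$ and independent of $\operatorname{Im}z$, then $\inf_z\phi(k,z)$ is subharmonic in $k$ or identically $-\infty$.

From it we derive two theorems of Liouville type. Write $\mathbb C^*=\mathbb C\setminus\{0\}$.

**Lemma 3.2**
Let $v\geqslant0$ be plurisubharmonic on $\mathbb C\times\mathbb C^*$, with $v(k,t)=0$ whenever $k>0$ and $\operatorname{Re}t>0$. Suppose that

$$v(k,t)\leqslant(|k|+\theta|t|)^\beta|t|^{-c}\tag{9}$$

where $0<\beta<1$, $c>0$ and $\theta\geqslant0$.

(i) If $\theta=0$, then $v\equiv0$.

(ii) If $c<1$, then $v$ is independent of $t$.

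*Proof*
Suppose first that $c<1$, and fix $k>0$. Then $v(k,t)=O(|t|^\sigma+|t|^{-\sigma})$ for some $\sigma\in(\frac12,1)$. Choose $\sigma<\sigma'<1$ and $\pi/2<\vartheta<\pi/(2\sigma')$. On the sector $|\arg(-t)|\leqslant\vartheta$, the maximum principle gives

$$v(k,t)\leqslant\delta\operatorname{Re}\big((-t)^{\sigma'}+(-t)^{-\sigma'}\big)\quad\text{for every }\delta>0$$

Hence $v=0$ on $(0,\infty)\times\mathbb C^*$.

The function $\phi(k,z)=\max_{|t|=|e^z|}v(k,t)$ is plurisubharmonic, and convex in $\operatorname{Re}z$. For real $l\ne0$, the infimum over $z$ of $\phi-l\operatorname{Re}z$ is $-\infty$ for all $k>0$. A half-line is not polar, so by Lemma 3.1 this infimum is $-\infty$ for all $k$. Thus $\phi(k,\cdot)$ has no supporting line of non-zero slope, and it is constant. So $v(k,\cdot)$ is a bounded subharmonic function on $\mathbb C^*$, and it too is constant. This proves (ii).

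Now let $\theta=0$. If $c<1$, use (ii) and let $t\to\infty$ in (9). If $c\geqslant1$, note that

$$z\mapsto v(ke^z,te^{\beta z/c})$$

is bounded and subharmonic on $\mathbb C$, hence constant. For $k\neq0$, choose an imaginary $z$ with $ke^z>0$. Adding $2\pi\mathrm i$ to $z$ rotates the second argument through the angle $2\pi\beta/c\in(0,2\pi)$. An orbit of this rotation meets the open right half-plane unless it consists of two imaginary points. Hence $v=0$ almost everywhere, and so $v\equiv0$. □

We can now prove the main lower bound. The proof rescales $u$ at a point of extremal growth, in the manner of the Pólya peaks of function theory.

**Theorem 3.3**
Let $m\geqslant1$ and $0<\eta<1$. There is a number $\kappa_0(m,\eta)$ such that, for $\kappa\geqslant\kappa_0$, every set $\Gamma$ of at most $m$ positive parameters satisfies

$$N(\Gamma,\varepsilon)\geqslant\kappa^{1-\eta}\ln(1/\varepsilon)\qquad(0<\varepsilon<1)$$

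*Proof*
Suppose not. Then there is a sequence $\kappa\to\infty$, with parameters and functions $u$ as in Section 2, for which $\gamma>\kappa^{\eta-1}$. We pass to subsequences freely. Since all $a_i$ are positive, the maximum principle extends (5) to

$$u(k+t,t)\leqslant0\qquad(k\in[\mu,1],\ \operatorname{Re}t\geqslant0)\tag{10}$$

(1) *Choice of scales.* Put $c=\eta/4$, $\beta=1-c$ and $R=\sqrt{\ln\kappa}$. Let $d(s)$ be the distance from $s$ to the set $\{\ln\mu,\ln a_1,\dots,\ln a_m\}$. Define $\omega$ and $\chi$ by $\omega(0)=\chi(0)=0$ and

$$\chi'(s)=\begin{cases}m&\text{if }d(s)\leqslant R\\c&\text{if }d(s)\geqslant2R\end{cases}\qquad\omega'(s)=\begin{cases}0&\text{if }d(s)\leqslant3R\\\beta&\text{if }d(s)\geqslant4R\end{cases}$$

with linear interpolation in $d(s)$ in between. Both derivatives have Lipschitz constant $O(1/R)$. Uniformly in $s$, we have $\omega(s)=\beta s+O(R)$ and $\chi(s)=cs+O(R)$.

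Consider $F=\ln\Phi(\xi,\tau)-\omega(\xi)+\chi(\tau)$ on

$$D=\{(\xi,\tau):\ln\mu\leqslant\xi\leqslant0,\ \tau\leqslant\xi,\ \tau\text{ regular}\}$$

By (7), $F\leqslant-\beta\xi+c\tau+O(R)$ on $D$. So $F$ attains its maximum at some point $(\xi_*,\tau_*)$. Taking $\xi=\ln\mu$ and a regular $\tau\in[\xi-2m-1,\xi]$, and using $\Phi\geqslant\gamma$, we find that the maximum is at least $\frac\eta2\ln\kappa-O(R)$. Consequently $\xi_*\to-\infty$.

Write $\Phi_*=\Phi(\xi_*,\tau_*)$. We may assume that $\omega'(\xi_*)\to\beta_*\in[0,\beta]$ and $\chi'(\tau_*)\to c_*\in[c,m]$. Maximality gives

$$\Phi(\xi_*+\xi,\tau_*+\tau)\leqslant\Phi_*\exp\big(\beta_*\xi-c_*\tau+o(1)\big)\tag{11}$$

uniformly for bounded $\xi,\tau$ such that the point on the left lies in $D$.

(2) *The chosen scales avoid the poles.* Fix $s>0$, and choose $s'\in[s,s+2m+1]$ with $\tau_*+s'$ regular. For large $\kappa$ the point $(\xi_*+m(s'+1),\tau_*+s')$ lies in $D$. By (6), $\Phi\geqslant\Phi_*$ there, so (11) yields $c_*s\leqslant m\beta_*(s+2m+2)$. Letting $s\to\infty$ gives $c_*\leqslant m\beta_*$.

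In particular $\beta_*>0$ and $c_*<m$. Hence, for large $\kappa$,

$$d(\xi_*)>3R,\qquad d(\tau_*)>R\tag{12}$$

Thus, for bounded $\xi$ and $\tau$, the only remaining condition in (11) is $\tau_*+\tau\leqslant\xi_*+\xi$.

(3) *Passage to the limit.* We may assume that $e^{\tau_*-\xi_*}\to\theta\in[0,1]$. Set

$$v_\kappa(k,t)=\Phi_*^{-1}\max\big\{0,\ u(e^{\xi_*}k+e^{\tau_*}t,\ e^{\tau_*}t)\big\}$$

By (11) and (12), on each bounded open set with closure in $\mathbb C\times\mathbb C^*$ these functions are eventually plurisubharmonic and uniformly bounded. A subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $v\geqslant0$. By the sub-mean inequality, continuous upper bounds on open sets pass to $v$. In particular, (11) gives (9) with the exponents $\beta_*$ and $c_*$.

Each $v_\kappa$ takes the value 1 at a point with $|k|\leqslant2$ and $|t|=1$. The sub-mean inequality therefore shows that $v\not\equiv0$.

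By (10), $v_\kappa$ vanishes when $\operatorname{Re}t\geqslant0$ and $\mu e^{-\xi_*}\leqslant k\leqslant e^{-\xi_*}$. These intervals exhaust $(0,\infty)$. Near any point with $k>0$ and $\operatorname{Re}t>0$, the two-constants theorem in half-discs gives $v_\kappa\leqslant C|\operatorname{Im}k|$, with $C$ independent of $\kappa$. So $v$ vanishes at such points, and Lemma 3.2 applies.

(4) *The contradiction.* If $\theta=0$, Lemma 3.2(i) gives $v\equiv0$.

Let $\theta>0$. Then $\xi_*-\tau_*$ is bounded, so (12) forces $c_*=c$. By Lemma 3.2(ii), $v=v(k)$. Taking $|t|=1+|k|$ in (9) gives $v(k)\leqslant C(1+|k|)^{\beta_*-c}$. If $\beta_*\leqslant c$, then $v$ is bounded, hence constant, hence zero.

Finally let $\beta_*>c$. For $s>0$ and bounded $\tau$, (6) and (11) give, for large $\kappa$,

$$\Phi\big(\tau_*+\tau-s-m(s+1),\ \tau_*+\tau\big)\leqslant\Phi(\tau_*+\tau-s,\ \tau_*+\tau-s)\leqslant C\Phi_*e^{(\beta_*-c)(\tau-s)}$$

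with $C$ independent of $s$. Therefore $v\leqslant C(|t|e^{-s})^{\beta_*-c}$ on a neighbourhood of each point of $\mathbb C\times\mathbb C^*$ at which $k+\theta t=0$. Letting $s\to\infty$ shows that $v(k)=0$ for all $k\ne0$. In every case $v\equiv0$, which is a contradiction. □

The exponent 1 in Theorem 3.3 is best possible, because the stationary iteration attains it. Positivity entered only through (10). For parameters of both signs, the limit need vanish only for imaginary $t$, and the function $|\operatorname{Re}(\sqrt k/t)|$ is no longer excluded. The next section shows that faster methods then exist.

## 4. EXAMPLES OF FASTER ITERATIONS

The methods in this section use coefficients that do not depend on the system.

### 4.1. Two parameters of opposite sign

We need two known facts on Faber polynomials. The first is due to Beckermann [13] and the second to Kövari and Pommerenke [14].

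**Lemma 4.1**
Let $\Omega$ be a compact convex set with interior points. Let $G$ be the Green function of its exterior with pole at infinity, and let $F_l$ be its Faber polynomial of degree $l\geqslant1$. Then $\|F_l(Y)\|_2\leqslant2$ for every matrix $Y$ whose numerical range lies in $\Omega$, and $|F_l(z)|\geqslant e^{lG(z)}-1$ for $z\notin\Omega$.

**Theorem 4.2**
Let $\Gamma=\{\alpha,-\alpha\}$ with $\alpha>0$. There are absolute constants $c,C>0$ such that

$$N(\Gamma,\varepsilon)\geqslant c\max\Big\{\frac\kappa{\sqrt\alpha},\ \alpha\Big\}\ln\frac1\varepsilon\geqslant c\,\kappa^{2/3}\ln\frac1\varepsilon\tag{13}$$

and, if $1\leqslant\alpha\leqslant\sqrt\kappa$,

$$N(\Gamma,\varepsilon)\leqslant C\,\frac\kappa{\sqrt\alpha}\,\ln\frac\kappa\varepsilon\tag{14}$$

*Proof*
(1) *The lower bound.* Put $a=1/\alpha$ and $\varrho=a/e$, so that $\ln\varrho$ is regular. The function $u(\mu+t,t)$ is subharmonic on the half-disc $|t|\leqslant\varrho$, $\operatorname{Re}t\leqslant0$. It is non-positive on the diameter, and by (7) it is at most $3\sqrt{37(\varrho+\mu)}$ on the arc.

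If $\mu<\varrho$, the arc has harmonic measure $\frac4\pi\arctan(\mu/\varrho)$ at $t=-\mu$, where the function equals $\gamma$. Hence $\gamma\leqslant C\mu/\sqrt\varrho$. If $\mu\geqslant\varrho$, the same bound follows directly from (7). Thus $\gamma\leqslant C\sqrt\alpha/\kappa$.

Next, the only pole of $f(1+t,t)$ in the left half-plane is $-a$, and its order is at most $\nu$. So $u(1+t,t)\leqslant\ln|(t-a)/(t+a)|$ there. For $\alpha\geqslant2$, taking $t=-1$ gives $\gamma\leqslant3/\alpha$. For $\alpha<2$, the first bound already implies (13).

(2) *The upper bound.* Measure errors in the norm $|||e|||=\|(\alpha I+S)e\|_2$. Let a tilde denote the similarity transformation by $\alpha I+S$, and put

$$V=S(\alpha I+S)^{-1},\qquad Y=\frac{B(\alpha)-B(-\alpha)}{2\alpha}$$

From (3) we obtain

$$\widetilde M(\alpha)=(I-\alpha K)V,\qquad\widetilde Y=V^*KV-S(\alpha^2I-S^2)^{-1}$$

The last term is skew-Hermitian with norm at most $h=1/(2\alpha)$. The numerical range of $\widetilde Y$ therefore lies in $\Omega=[0,1]+\mathrm i[-h,h]$. Moreover $(1-\alpha k)^2\leqslant\max(1,\alpha^2k^2)\leqslant\kappa k$ on $[\mu,1]$, so

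$$\|\widetilde M(\alpha)z\|_2^2\leqslant\kappa\operatorname{Re}\,(z^*\widetilde Yz)\quad\text{for all }z\tag{15}$$

The Green function of $[0,1]$ is $\operatorname{arcosh}(|z|+|z-1|)$, and on $\Omega$ it is at most $\operatorname{arcosh}(1+2h)$. Since $h\leqslant\frac12$, comparison gives

$$G(-4h)\geqslant\operatorname{arcosh}(1+8h)-\operatorname{arcosh}(1+2h)\geqslant\frac{2\sqrt h}{\sqrt{1+4h}}\geqslant\sqrt h$$

Let $\delta=1/(16\kappa)\leqslant4h$. Harnack's inequality in the left half-plane gives $G(-\delta)\geqslant\delta/(4\sqrt h)$. For $l=\lceil89\kappa/\sqrt\alpha\,\rceil$ it follows that $e^{lG(-\delta)}\geqslant7$.

By Lemma 4.1, the polynomial $\varphi=F_l/F_l(-\delta)$ satisfies $\|\varphi(\widetilde Y)\|_2\leqslant\frac13$ and $|\varphi(0)|\leqslant\frac13$. Define

$$q(z)=\frac\delta{\delta+z}\cdot\frac{1-\varphi(z)}{1-\varphi(0)}$$

This is a polynomial of degree $l-1$ with $q(0)=1$. The Hermitian part of $\widetilde Y$ is positive semidefinite, so $\delta(\delta I+\widetilde Y)^{-1}$ and $\widetilde Y(\delta I+\widetilde Y)^{-1}$ are contractions. Hence $\|q(\widetilde Y)\|_2\leqslant2$ and $\|\widetilde Yq(\widetilde Y)\|_2\leqslant2\delta$. By (15),

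$$\|\widetilde M(\alpha)q(\widetilde Y)\|_2^2\leqslant4\kappa\delta=\tfrac14$$

Multiplying the error by $I-Y=I+(M(\alpha)-M(-\alpha))/(2\alpha)$ costs two LHSS steps, and $q(Y)$ is an affine combination of powers of $I-Y$. So $2l-1$ steps halve $|||e|||$. Finally, $\|e\|_2\leqslant\|Ae\|_2$ and $\|H\|_2\leqslant\kappa$ give

$$|||e|||\leqslant3\kappa\|Ae\|_2,\qquad\|Ae\|_2\leqslant2\kappa|||e|||$$

Repeating the cycle proves (14). □

For $\alpha=\sqrt\kappa$, which is the optimal parameter in the HSS bound, the order is thus exactly $\kappa^{3/4}$. This method needs one factorization of $H$ and one of $\alpha I+S$, just as (2) does.

### 4.2. Approaching the order of the HSS method

We now design a recurrence through its generating function and verify it by a positivity condition, in the spirit of the frequency-domain analysis in [15]. Fix $0<\vartheta<1$, and put

$$c_\vartheta=\cos(\vartheta\pi/2),\qquad\Sigma=\{w:0<|w|\leqslant1,\ |\arg w|\leqslant\vartheta\pi/2\}$$

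**Lemma 4.3**
Let $\Psi(w,t)=\sum_{i=1}^mg_i(w)/(t+a_i)$, where the $g_i$ are analytic for $\operatorname{Re}w>0$. Suppose that for some $L\geqslant1$, all $w\in\Sigma$ and all $t\in\mathrm i\mathbb R$, the value $\psi=1/\Psi-t$ is finite and

$$\operatorname{Re}\psi\geqslant\frac{\max(|w|,\mu)}L,\qquad|\psi-\mu|\leqslant L|w|\tag{16}$$

Then $N(\Gamma,\varepsilon)\leqslant C_\vartheta\,m\,(L^2\sqrt\kappa)^{1/\vartheta}\ln(L\kappa/\varepsilon)$.

*Proof*
Put $s=c_\vartheta\sqrt\mu/(16L^2)$ and $d=s^{1/\vartheta}$. For $|\zeta|\leqslant1+d/2$, define

$$\phi=\big(1-(1-d)\zeta\big)^\vartheta,\qquad w=\frac{\sqrt\mu}2\,\phi,\qquad v=\frac s{1-s}\Big(\frac1\phi-1\Big)$$

Then $s/2\leqslant|\phi|\leqslant2$, $w\in\Sigma$ and $|v|\leqslant5$. Also $v=0$ at $\zeta=0$, and $v=1$ at $\zeta=1$. Near $\zeta=0$, expand

$$\frac{v\,g_i(w)}{1-v}=\sum_{l\geqslant1}\gamma_{il}\zeta^l$$

Let $\mathcal L_i(x)$ be the result of applying (2) to $x$ with the parameter $\alpha_i$, and use the recurrence

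$$x^{(j)}=x^{(0)}+\sum_{i=1}^m\sum_{l=1}^j\gamma_{il}\big(\mathcal L_i(x^{(j-l)})-x^{(j-l)}\big)\tag{17}$$

Each new $j$ costs $m$ LHSS steps.

By continuity we may assume that $T=S^{-1}$ exists, since the bound below does not depend on $T$. On the vectors $z^{(j)}=H^{-1}Ae^{(j)}$, the matrix $B(\alpha_i)$ acts as $(K+T)(T+a_iI)^{-1}$. Hence, near $\zeta=0$,

$$\sum_{j\geqslant0}z^{(j)}\zeta^j=\frac{1-v}{1-\zeta}\big[(1-v)I+v(K+T)\Psi(w,T)\big]^{-1}z^{(0)}\tag{18}$$

The matrix in brackets equals $W\Psi(w,T)$, where

$$W=T+\psi(T)+v\big(\mu I-\psi(T)\big)+v(K-\mu I)$$

We bound the Hermitian part of $W$ from below on the whole disc. Put $\omega=\max(|w|,\mu)$.

- The first two terms contribute at least $\omega/L$.
- The third term has norm at most $L|vw|\leqslant3Ls\sqrt\mu\leqslant\omega/(4L)$.
- The fourth term contributes negatively only if $\operatorname{Re}(1/\phi)<1$. In that case $|\phi|>c_\vartheta$, and the contribution is at least $-2s\geqslant-\omega/(4L)$.

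Thus $\|W^{-1}\|_2\leqslant2L\kappa$. The inverse in (18) equals

$$(T+\psi(T))W^{-1}=I+v(\psi(T)-K)W^{-1}$$

so its norm is $O(L^2\kappa)$.

The singularity at $\zeta=1$ is removable, so the right side of (18) is analytic for $|\zeta|\leqslant1+d/2$. Cauchy's estimate gives

$$\|z^{(j)}\|_2\leqslant Cd^{-1}L^2\kappa\,(1+d/2)^{-j}\|z^{(0)}\|_2$$

Passing to residuals costs a further factor $\kappa$, and the lemma follows. □

If all complex shifts were available, $\Psi=1/(t+\mu+w)$ would satisfy (16). The next theorem imitates this function with fixed real poles.

**Theorem 4.4**
Let $0<\eta<1$. The bound

$$N(\Gamma,\varepsilon)\leqslant C_\eta\,\kappa^{1/2+\eta}\ln(\kappa/\varepsilon)$$

holds for

(i) $\Gamma=\{\pm\kappa^{j/\ell}:0\leqslant j\leqslant\ell\}$ with $\ell=\lceil40/\eta\rceil$;

(ii) a set $\Gamma$ of $O_\eta(\log^2\kappa)$ positive numbers.

*Proof*
Take $\vartheta=1/(1+\eta)$. Constants may depend on $\eta$. Throughout, $w\in\Sigma$ and $t\in\mathrm i\mathbb R$.

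(i) Put $Q=\kappa^{1/\ell}$ and $a_j=\mu Q^j$ for $0\leqslant j\leqslant\ell$. Let $d_j=(t+a_j)^{-1}-(t+a_{j-1})^{-1}$, and define

$$\Psi=\frac1{t+a_0}+\sum_{j=1}^\ell\frac{w\,d_j}{w+a_j}+\frac{4Q}{c_\vartheta}\sum_{j=0}^\ell\frac{a_jw}{(w+a_j)^2}\cdot\frac{a_j}{a_j^2-t^2}\tag{19}$$

This is a linear combination of the functions $1/(t\pm a_j)$. The negative parameters supply the factors $a_j/(a_j^2-t^2)=a_j/|t+a_j|^2$, which are real and positive.

Let $a=a_J$ be the largest node not exceeding $\max(|w|,\mu)$, so that $\max(|w|,\mu)\leqslant Qa$. Put

$$\sigma_j=\min\Big(\frac{|w|}{a_j},\frac{a_j}{|w|}\Big),\qquad\Theta=\sum_{j=0}^\ell\frac{\sigma_ja_j}{|t+a_j|^2}$$

Each term of $\Theta$ is at most $|w|/|t+a|^2$. For $j\geqslant J$, use $\sigma_j\leqslant|w|/a_j$. For $j<J$, use $a_j/|t+a_j|\leqslant a/|t+a|$ and $a\leqslant|w|$.

By telescoping, the first two terms of (19) equal

$$\frac1{t+a}+\sum_{j>J}\frac{w\,d_j}{w+a_j}-\sum_{1\leqslant j\leqslant J}\frac{a_jd_j}{w+a_j}$$

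Since $|d_j|\leqslant Qa_j/|t+a_j|^2$, they differ from $1/(t+a)$ by at most $Q\Theta$.

The number $a_jw/(w+a_j)^2=(2+w/a_j+a_j/w)^{-1}$ has modulus in $[\sigma_j/4,\sigma_j]$ and argument at most $\vartheta\pi/2$ in absolute value. So the last term of (19) has real part at least $Q\Theta$ and modulus at most $CQ\Theta$. Consequently

$$\Psi=\frac1{t+a}+\mathcal E,\qquad\operatorname{Re}\mathcal E\geqslant0,\qquad|\mathcal E|\leqslant\frac\Delta{|t+a|^2},\qquad\Delta=CQ|w|$$

It follows that $\operatorname{Re}\Psi\geqslant a/|t+a|^2$ and

$$1+\frac\Delta a\geqslant|(t+a)\Psi|\geqslant\max\Big\{1-\frac\Delta{|t+a|},\ \frac a{|t+a|}\Big\}\geqslant\frac a{a+\Delta}$$

Using $\operatorname{Re}\psi=\operatorname{Re}\Psi/|\Psi|^2$ and $\psi-a=-(t+a)\mathcal E/\Psi$, we obtain

$$\operatorname{Re}\psi\geqslant\frac a{(1+\Delta/a)^2},\qquad|\psi-a|\leqslant\Delta\Big(1+\frac\Delta a\Big)$$

Here $\Delta/a\leqslant CQ^2$ and $|a-\mu|\leqslant|w|$. Thus (16) holds with $L=CQ^5$. Lemma 4.3 gives the exponent $(\frac12+10/\ell)(1+\eta)\leqslant\frac12+\eta$.

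(ii) For a positive integer $J$, take the node $\mu$ together with the nodes $a_j=\mu2^{j/J}$, $j\geqslant1$, that do not exceed 4. Put $w'=w+\mu$, and use the classical rational interpolant

$$\Psi=\frac{1+\mathcal E}{t+w'},\qquad\mathcal E=\frac{w\,E(w')E(t)}{t+\mu},\qquad E(t)=\prod_j\frac{t-a_j}{t+a_j}$$

Since $E(w')E(-w')=1$, there is no additional pole at $t=-w'$. Since $E(a_j)=0$, the residues at $-\mu$ and at the points $-a_j$ are analytic in $w$. So $\Psi$ has the form required in Lemma 4.3.

There are $J$ nodes in $(|w'|,2|w'|]$. Each contributes to $|E(w')|$ a factor bounded by a constant less than 1 that depends only on $\vartheta$. All other factors are at most 1. Hence some $J=O(\log\kappa)$ gives $|E(w')|\leqslant c_\vartheta/(8\kappa)$, and the number of nodes is $O(\log^2\kappa)$.

Now $|E(t)|=1$, so $|\mathcal E|\leqslant\frac18$. Also $|t+w'|\leqslant2\kappa|t+\mu|$, and therefore

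$$|\psi-\mu-w|=\Big|\frac{(t+w')\mathcal E}{1+\mathcal E}\Big|\leqslant\frac{c_\vartheta|w|}2$$

Thus (16) holds with $L=2/c_\vartheta$. Lemma 4.3 gives $N\leqslant C\kappa^{(1+\eta)/2}\log^2\kappa\,\ln(\kappa/\varepsilon)$, which implies the claim. □

Part (i) and Corollary 2.2 show that Theorem 3.3 fails, by the largest possible margin in the exponent, once both signs are allowed. Part (ii) shows that it also fails if the number of positive parameters may grow like $\log^2\kappa$.

## 5. CONCLUSIONS

When the skew-Hermitian part is unrestricted, the worst-case cost of accelerated LHSS depends on the signs of its parameters. With a bounded number of positive values, the best exponent of $\kappa$ is 1, as for the stationary iteration. With a bounded number of values of both signs, the infimum of the exponents is $1/2$, which is the exponent of HSS. The single pair $\pm\sqrt\kappa$ gives exactly $3/4$.

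These are worst-case statements in exact arithmetic, and they do not conflict with the fast convergence reported in [2, 3] for small $S$. The constants in Section 4 are large and the recurrence (17) is long, so we do not propose these methods as practical replacements for HSS.

Two questions remain open. Our proof gives no explicit value of $\kappa_0(m,\eta)$, so it does not determine how fast the number of positive parameters must grow to lower the exponent. For a pair $\pm\alpha$ with $\alpha$ optimized over all positive values, we have shown only that the exponent lies between $2/3$ and $3/4$.
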